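# Exact Asymptotics of Level Set Estimation for Rough Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a level set of a Gaussian Process (GP) sample can be recovered from $n$ noisy adaptive queries. The loss is the largest deviation from the threshold at a misclassified point. We show that, to first order, the optimal loss is the value of a convex design problem posed by an oracle who knows the sample. A multiscale algorithm attains this value, and no adaptive strategy improves on it. The result requires neither stationarity nor differentiability.

We then evaluate the optimal loss, including its logarithmic factor and leading constant, for stationary priors of smoothness $\nu\le1$ on $[0,1]^D$ with $\nu<D$. It is asymptotic to a constant times $(\ell/n)^{\nu/(\nu+D)}(\log n)^{(2\nu+D)/(2\nu+2D)}$, where $\ell$ is the local time of the sample at the threshold. The constant has a closed form for $\nu<1$. At $\nu=1$ it is the Gaussian average of the value of a linear program.

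## 1 Introduction

Let $f:\mathcal X\to\mathbb R$ be drawn from a centered GP with known covariance $k$. A query at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$ known. Given a threshold $\tau$, a *strategy* makes at most $n$ adaptive, possibly randomized, queries. It then returns an estimate $\hat S$ of $S_\tau=\{f\ge\tau\}$, whose indicator is jointly measurable in the history and the point. Its loss is

$$\mathcal L=\sup_{x\in\hat S\triangle S_\tau}\Delta(x),\qquad \Delta(x)=|f(x)-\tau|,$$

with $\sup\emptyset=0$.

Shekhar and Javidi (2019) bounded this loss for a multiscale algorithm when the canonical metric of $k$ is Hölder continuous. Their theorem does not say what the best possible loss is. We answer that question, with emphasis on priors whose samples are not differentiable.

For example, take $k(x,y)=e^{-\theta|x-y|}$ on $[0,1]$. The explicit bound in their paper is $\tilde O(n^{-1/4})$. We show that the optimal loss is

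$$\Big(\tfrac{4}{27}\theta\sigma^2\ell+o_{\mathbb P}(1)\Big)^{1/3}\Big(\frac{\log^2n}{n}\Big)^{1/3},\tag{1}$$

where $\ell$ is the occupation density of $f$ at $\tau$.

### 1.1 Related Work

Bryan et al. (2005) introduced the straddle score, a multiple of the posterior standard deviation minus the distance of the posterior mean from $\tau$. Gotovos et al. (2013) and Bogunovic et al. (2016) proved guarantees in terms of the maximum information gain $\gamma_n$. Later acquisition rules include those of Ngo et al. (2024) and Inatsu et al. (2024). For Matérn kernels $\gamma_n\asymp n^{D/(2\nu+D)}$ (Janz et al., 2026, sharpening Vakili et al., 2021). A bound of order $\sqrt{\gamma_n/n}$ therefore cannot go below $n^{-\nu/(2\nu+D)}$.

The closest work is Theorem 1 of Shekhar and Javidi (2019). For an $\alpha$-Hölder canonical metric it gives $\mathcal L=\tilde O(n^{-\alpha/(\tilde D+2\alpha)})$, where $\tilde D\le D$ is a random dimension. It also gives an information-type bound. Our first stage is a batched form of their cell refinement.

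Mason et al. (2022) imitate an oracle design on finite domains, and match a lower bound for linear models up to logarithmic factors. Imitating an oracle allocation goes back to Chernoff (1959), and our second stage follows this principle.

The exponent $\nu/(\nu+D)$ corresponds to the active classification rate for Hölder regression functions with margin exponent one (Minsker, 2012; Locatelli et al., 2017). Those minimax results give neither a lower bound under a fixed GP prior nor a leading constant. We also use two classical objects: the error of the Wiener filter (see Stein, 1999) and the $L^2$ construction of local time (see Geman and Horowitz, 1980).

### 1.2 Contributions

- We identify the optimal loss with an oracle design value, up to $o(r_n)$ for an explicit rate $r_n$ (Theorem 1). This covers the spaces and kernels of Shekhar and Javidi, provided the prior variance is positive and the Hölder exponent is below the dimension.
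- The lower bound holds for every adaptive strategy. We audit the strategy with $o(n)$ further straddle queries and show that they expose an error as large as the oracle value.
- We compute the limit of the normalized optimal loss for stationary priors with $\nu<1$ (Theorem 2) and at the critical smoothness $\nu=1$ (Theorem 3).

## 2 Preliminaries

Constants $c,C>0$ do not depend on $n$ and may change from line to line. Throughout, $n$ is large and all $o(\cdot)$ terms are deterministic. We use a continuous version of $f$. Its reproducing kernel Hilbert space (RKHS) is $H$, and $d_k(x,y)^2=\mathbb E(f(x)-f(y))^2$.

**Definition 1.** A *design* is a finite Borel measure $\xi$ on $\mathcal X$, with mass $|\xi|$. A list of queries is identified with the sum of its point masses. Put

$$\|g\|_\xi^2=\|g\|_H^2+\sigma^{-2}\int g^2\,d\xi,\qquad s_\xi(x)=\sup\{g(x):\|g\|_\xi\le1\}.$$

The function $s_\xi(x)$ is nonincreasing in $\xi$ and 1-Lipschitz in $x$ for $d_k$. It is convex in $\xi$, since $s_\xi(x)^{-2}$ is an infimum of affine functions of $\xi$.

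We use the following standard facts.

- **Adaptive conditioning** (see Bect et al., 2019). Suppose adaptive queries have produced the design $\xi$ and posterior mean $\mu$. Given the history, $f-\mu$ is distributed as the centered GP $Z_\xi$ with RKHS norm $\|\cdot\|_\xi$. In particular, its standard deviation is $s_\xi$.
- **Dudley and Borell–TIS** (Adler and Taylor, 2007). For a centered separable GP $Z$, the $L^2$ norm of $\sup|Z-Z(x_0)|$ is at most a universal multiple of the entropy integral. If all variances are at most $s^2$, then $\mathbb P(\sup|Z|>\mathbb E\sup|Z|+zs)\le e^{-z^2/2}$.
- **Matrix Chernoff** (Tropp, 2012). Let $X_i$ be independent positive semidefinite $m\times m$ matrices with $\|X_i\|\le B$ and $\sum\mathbb EX_i=I$. For $0<\delta<1$, $\mathbb P(\lambda_{\min}(\sum X_i)\le1-\delta)\le me^{-\delta^2/(2B)}$.

## 3 Main Results

Section 3.1 lists the assumptions and Section 3.2 describes the approach. Section 3.3 gives the algorithm and its guarantees.

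### 3.1 Assumptions

Fix $D,\nu>0$, put $\alpha=\min(\nu,1)$, and assume $d:=D-\alpha>0$. A *scale* is a number $a\in\{1,\frac12,\frac14,\dots\}$.

**X.** The space $\mathcal X$ is compact and metric, with nested Borel partitions $\mathcal P_a$ indexed by scales. The partition $\mathcal P_a$ has at most $Ca^{-D}$ cells. Each has diameter at most $Ca$ and at most $C$ children in $\mathcal P_{a/2}$.

**C1.** We have $d_k(x,y)\le C\operatorname{dist}(x,y)^c$.

**C2.** Each $Q\in\mathcal P_a$ has a list $\pi_Q$ of between $a^{-2\nu}$ and $Ca^{-2\nu}$ queries such that $\mathbb E\sup_Q|Z_{\pi_Q}|^2\le C_0^2a^{2\nu}$, where $C_0\ge1$.

**C3.** For $Q\in\mathcal P_a$ and $v\ge a^\nu\sqrt{\log(e/a)}$, we have $\mathbb P(\inf_Q\Delta\le v)\le C(v+a^\alpha)$.

To *probe* $Q$ is to make the queries $\pi_Q$. By Jensen's inequality, the bound in C2 persists when further queries are added.

**Definition 2.** The class $\mathcal S_\nu$ consists of the stationary kernels $k(x,y)=(2\pi)^{-D}\int e^{i\omega\cdot(x-y)}\rho(\omega)\,d\omega$ on $\mathbb R^D$ with

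$$\rho(\omega)\asymp(1+|\omega|)^{-2\nu-D},\qquad \rho(\omega)/\rho_0(\omega)\to1\quad(|\omega|\to\infty).$$

Here $\rho_0$ is even, positive, continuous off the origin, and homogeneous of degree $-2\nu-D$. For these kernels we take $\mathcal X=[0,1]^D$ with its dyadic cubes, and regard $f$ and $H$ as defined on $\mathbb R^D$.

This class contains the Matérn-$\nu$ kernels and their anisotropic versions.

**Remark 1.** Appendix A.1 verifies C1–C3 in two cases:

- (a) X holds, $\inf_xk(x,x)>0$, and $d_k\le C\operatorname{dist}^\nu$ with $\nu\le1$;
- (b) $k\in\mathcal S_\nu$.

A tree of partitions as in Shekhar and Javidi (2019) gives X on keeping a subsequence of its depths. Case (a) is thus their setting, with the added conditions of positive variance and $d>0$.

### 3.2 General Outline

Let

$$\beta=\sqrt{\frac{2d}{2\nu+d}\log n},\qquad h=\Big(\frac\chi n\Big)^{1/(2\nu+d)},\qquad r=r_n=\beta h^\nu,\qquad N=nh^{2\nu},$$

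where $\chi=\beta$ if $\nu\le1$ and $\chi=1$ otherwise. Then $e^{\beta^2/2}\le N\le\beta e^{\beta^2/2}$. Informally, $h$ is the spatial resolution that the budget allows, and $N$ counts the cells of that size near the threshold.

**Definition 3.** The *oracle value* is

$$\epsilon^*=\inf_{|\xi|\le n}\ \sup_{x\in\mathcal X}\big(\beta s_\xi(x)-\Delta(x)\big)^+.$$

It is a 1-Lipschitz function of $f$ in the supremum norm, and hence a random variable.

The algorithm has three stages.

- It spends $o(n)$ queries on discarding cells far from the threshold and forming a pilot estimate.
- It solves the oracle's problem with the pilot in place of $f$, and spends almost the whole budget on the solution.
- It spends $o(n)$ queries on the few cells where the pilot proved misleading.

The last stage is needed because the pilot is only guaranteed to have accuracy $o(r)$ on most cells, while the loss is a supremum.

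### 3.3 Algorithm for GP Level Set Estimation

Choose scales $b_0\asymp\sqrt h$, $b\asymp h\log\log n$ and $b'\asymp h^2/b$. Set

$$K=(b/h)^\nu,\qquad\delta=K^{-1-d/(2\nu)},\qquad V(a)=3C_0a^\nu\sqrt{\log n}.$$

We will repeatedly use that

$$K\to\infty,\qquad K\delta\to0,\qquad K^C=o(\beta)\text{ for each fixed }C,\qquad V(b)\asymp Kr,\qquad V(b')\asymp r/K.$$

By X and C1, there is an $n^{-2}$-net $G$ of $(\mathcal X,d_k)$ with $|G|\le n^C$. To *label $x$ by $\mu$* means to put $x$ in $\hat S$ exactly when $\mu(x)\ge\tau$.

> **Algorithm 1**
>
> **Stage 1.** Make all cells of $\mathcal P_{b_0}$ active. For $a=b_0,b_0/2,\dots,b$:
>
> 1. If probing the active cells would bring the query count above $\delta n$, label them by the current posterior mean and *abort*.
> 2. Probe the active cells and compute the posterior mean $\mu$.
> 3. If $a>b$, label by $\mu$ and retire each active cell with $\inf_Q|\mu-\tau|>2V(a)$. Replace the other active cells by their children.
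>
> Let $\mathcal A\subset\mathcal P_b$ be the final active family and $U$ its union. Let $\xi_1$ and $\mu_1$ be the design and posterior mean so far. Stop if $U$ is empty.
>
> **Stage 2.** Among designs on $G$ of mass $n$, let $\hat\xi$ minimize the convex function
> $$\xi\mapsto\sup_{x\in U}\{\beta s_{\xi_1+\xi}(x)-|\mu_1(x)-\tau|\}.\tag{2}$$
> Query $n_2=\lfloor(1-2\delta)n\rfloor$ independent draws from $\hat\xi/n$. Let $\xi_2$ and $\mu_2$ be the cumulative design and posterior mean.
>
> **Stage 3.** Call $Q\in\mathcal A$ *unstable* if $\sup_Q|\mu_2-\mu_1|>2r/K$. If it costs at most $\delta n$, probe all descendants in $\mathcal P_{b'}$ of unstable cells and label them by the new posterior mean. Label the rest of $U$ by $\mu_2$.

The algorithm never exceeds the budget. We first record what Stage 1 achieves.

**Lemma 1.** *Let $\mathcal E$ be the event that Stage 1 does not abort and that every cell $Q\in\mathcal P_a$ it probes satisfies $\sup_Q|f-\mu|\le V(a)$, for the mean computed at scale $a$.*

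*(a) On $\mathcal E$, the labels outside $U$ are correct, $|\mathcal A|\le K^2N$, and*

$$2\beta s_{\xi_1}\le\Delta\ \text{ outside }U,\qquad\beta s_{\xi_1}\le C_0Kr\le V(b)\ \text{ on }U.$$

*(b) We have $\mathbb P(\mathcal E^c)=O(\delta)$ and $\mathbb E[\mathcal L\mathbf 1_{\mathcal E^c}]=o(r)$.*

*(c) We have $\mathbb E(\epsilon^*)^2=O(r^2)$.*

*Proof.* (a) On a probed cell of scale $a$, C2 gives $2\beta s_{\xi_1}\le2\beta C_0a^\nu\le V(a)$. On a retired cell, the label is correct and $\Delta>V(a)$. The budget gives $|\mathcal A|\le nb^{2\nu}=K^2N$.

(b) At most $n$ cells are probed. By Borell–TIS, each violates its confidence bound with conditional probability at most $n^{-3}$. So a violation occurs with probability at most $n^{-2}$. Since $\mathcal L\le\sup\Delta\in L^2$, violations contribute $O(1/n)=o(r)$ to the expected loss.

Let $\mathcal M(a)=\{Q\in\mathcal P_a:\inf_Q\Delta\le3V(a)\}$. By C3, $\mathbb E|\mathcal M(a)|\le C\chi a^{-d}$ for $h\le a\le b_0$.

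Let $\xi^a$ be the design that probes all of $\mathcal P_{b_0}$ and all children of cells in $\mathcal M(a')$ for $a<a'\le b_0$. Its first part has deterministic mass $O(h^{-\nu-D/2})=o(\delta n)$. The rest has expected mass at most $C\chi a^{-2\nu-d}$. Hence

$$\mathbb P(|\xi^a|>m)\le C\,\frac nm\Big(\frac ha\Big)^{2\nu+d}\qquad(m\ge\delta n).\tag{3}$$

If there is no violation, every cell that is split at scale $a'$ belongs to $\mathcal M(a')$. An abort at scale $a$ then implies $|\xi^a|>\delta n$, which has probability at most $C\delta(b/a)^{2\nu+d}$. The resulting loss is at most $V(2a)\le CKr(a/b)^\nu$. Summing over $a\ge b$ gives probability $O(\delta)$ and expected loss $O(K\delta r)=o(r)$.

(c) Follow the cells containing a point $x$ from scale $b_0$ down to $a$. If $a'$ is the first scale at which the cell is not in $\mathcal M(a')$, then $\xi^a$ probes that cell, and $\beta s_{\xi^a}(x)\le V(a')\le\Delta(x)$. If there is no such scale, then $\beta s_{\xi^a}(x)\le V(a)$.

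Thus (3) gives $\mathbb P(\epsilon^*>V(a))\le C(h/a)^{2\nu+d}$, and $\epsilon^*\le V(b_0)$ always. Since $V(a)\asymp r(a/h)^\nu$ and $d>0$, summing over scales proves the claim. ∎

**Theorem 1.** *Assume X and C1–C3. Then*

$$\mathbb E(\mathcal L-\epsilon^*)^+=o(r_n)\quad\text{for Algorithm 1},\tag{4}$$

$$\sup_{\text{strategies}}\mathbb E(\epsilon^*-\mathcal L)^+=o(r_n).\tag{5}$$

*Consequently, Algorithm 1 satisfies $\mathbb E|\mathcal L-\epsilon^*|=o(r_n)$. Both its expected loss and the Bayes risk $\inf_{\text{strategies}}\mathbb E\mathcal L$ equal $\mathbb E\epsilon^*+o(r_n)$, which is $O(r_n)$.*

*Proof Outline.* After Stage 1, all later posterior means are within $o(r)$ of $f$ on all but $N/\beta$ active cells. That many cells can be resolved with $o(n)$ queries, so replacing $f$ by a posterior mean costs only $o(r)$ in the design problem. A confidence band of width $\beta s_{\xi_2}+o(r)$ then gives (4).

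For (5), we continue an arbitrary strategy with about $N/\beta$ straddle steps, at a total cost of $o(n)$. At each step the positive part of the largest straddle score is at least $\epsilon^*-o(r)$, since otherwise the current design could be repaired to beat the oracle. The standardized innovations of these steps are independent normal variables. One of them exceeds $\beta-1$ in the direction that contradicts the strategy's label. The full proof is in Appendix A.2. ∎

**Comparison with existing algorithms.** For $\nu\le1$,

$$r_n=\beta^{\frac{2\nu+D}{\nu+D}}\,n^{-\frac\nu{\nu+D}}.$$

The bound of Shekhar and Javidi with $\tilde D\le D$ has exponent $\nu/(2\nu+D)$, as do the sharpest bounds based on $\gamma_n$. For the exponential kernel, the exponent improves from $1/(2D+2)$ to $1/(2D+1)$. Moreover, (4) and (5) compare Algorithm 1 with any competitor on the same sample $f$. No sharper analysis of another method can yield an advantage of order $r_n$.

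#### 3.3.1 The leading constant

Let $k\in\mathcal S_\nu$ with $\nu\le1$ and $\nu<D$. The *local time*

$$\ell=\lim_{\varepsilon\downarrow0}\frac{\operatorname{vol}\{x\in\mathcal X:\Delta(x)\le\varepsilon\}}{2\varepsilon}$$

exists in $L^2$ (Lemma 4). Its mean is the density of $f(0)$ at $\tau$, which is positive.

We call a random variable $\Lambda$ the *optimal constant* if the following three statements hold:

- Algorithm 1 satisfies $\mathcal L/r_n\to\Lambda$ in $L^1$.
- $\sup_{\text{strategies}}\mathbb E(\Lambda-\mathcal L/r_n)^+\to0$.
- The Bayes risk is $(\mathbb E\Lambda+o(1))\,r_n$.

**Theorem 2.** *If $k\in\mathcal S_\nu$ with $0<\nu<1$ and $D\ge1$, the optimal constant is*

$$\Lambda=\Big(\frac{2\nu}{\nu+D}\,\kappa^{1+\frac D{2\nu}}\,\sigma^2\ell\Big)^{\frac\nu{\nu+D}},\qquad\kappa=\frac1{(2\pi)^D}\int\frac{d\omega}{1+1/\rho_0(\omega)}.$$

**Remark 2.** The unit-variance Matérn kernel has

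$$\rho(\omega)=c_\nu(\theta^2+|\omega|^2)^{-\nu-D/2},\qquad c_\nu=(4\pi)^{D/2}\theta^{2\nu}\,\frac{\Gamma(\nu+D/2)}{\Gamma(\nu)}.$$

With $z=D/(2\nu+D)$, polar coordinates give

$$\kappa=\frac{c_\nu^{\,z}}{(4\pi)^{D/2}\,\Gamma(1+D/2)}\cdot\frac{\pi z}{\sin\pi z}.$$

For $D=1$ and $\nu=1/2$ we get $\kappa^2=\theta/2$ and $\beta^2=\frac23\log n$, which yields (1).

When $\nu<1$, the variation of $f$ over a distance $h$ is typically negligible compared with $r$. When $\nu=1$, it is of order $h\sqrt{\log(1/h)}\asymp r$. The local slope of $f$ then enters the design problem. Define

$$J(\phi)=(2\pi)^{-D}\int\frac{|\hat\phi(\omega)|^2}{\rho_0(\omega)}\,d\omega.$$

**Definition 4.** A continuous function $\psi:\mathbb R\to[0,\infty)$ is *admissible for the slope $p\in\mathbb R^D$* if, for all $u\in\mathbb R$ and $\phi\in C_c^\infty(\mathbb R^D)$,

$$\phi(0)^2\le(1+|u|)^2\Big(J(\phi)+\int\phi(y)^2\,\psi(u+p\cdot y)\,dy\Big).\tag{6}$$

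Let $M(p)$ be the infimum of $\int\psi$ over admissible $\psi$. This is a linear program in $\psi$ that depends only on $\rho_0$ and $p$.

**Theorem 3.** *If $k\in\mathcal S_1$ and $D\ge2$, the optimal constant is*

$$\Lambda=\big(\sigma^2\ell\;\mathbb EM(P)\big)^{\frac1{D+1}},$$

*where $P\sim\mathcal N(0,\Sigma)$ and*

$$\Sigma=\frac1{2(D-1)(2\pi)^D}\int_{|\omega|=1}\omega\omega^{\mathsf T}\rho_0(\omega)\,d\omega.$$

*Moreover, $0<\mathbb EM(P)<\infty$. For the Matérn kernel of Remark 2, $\Sigma=\theta^2I/(2D-2)$.*

*Proof Outline for Theorems 2 and 3.* By Theorem 1, it is enough to find the limit of $\epsilon^*/r$. At resolution $h$, the function $(f-\tau)/r$ is nearly affine around most points close to the threshold. Its slope is zero for $\nu<1$ and asymptotically distributed as $P$ for $\nu=1$.

For the upper bound, we use nearly optimal admissible functions as sampling densities. For the lower bound, we push a feasible design forward by the map (height, slope) and show that every limit yields admissible functions. The full proof is in Appendix A.3. ∎

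## 4 Conclusion and Future Work

The optimal loss in GP level set estimation is governed, to first order, by one convex design problem. For stationary priors with $\nu\le1$ and $\nu<D$, its limit depends on the sample only through the local time at the threshold.

The results have limitations. They are asymptotic, their remainders decay slowly, and they assume a known kernel. The case $d=0$, such as $D=1$ with $\nu\ge1$, is not covered. For a kernel smoother than the exponent $\nu$ used in C2, Theorem 1 remains true, but its remainder may dominate $\epsilon^*$.

Stage 2 is convex but large, and we do not retain the low-complexity implementation of Shekhar and Javidi. Attaining the same constants cheaply, and finding $M(p)$ in closed form, are natural next problems.

## Appendix A

### A.1 Verification of the Assumptions

In both cases of Remark 1, $d_k(x,y)\le Cm(\operatorname{dist}(x,y))$. Here $m(a)=a^\alpha$, except for $\mathcal S_1$, where $m(a)=a\sqrt{\log(e+1/a)}$. In case (b) this follows by integrating $\min(1,a^2|\omega|^2)\rho(\omega)$. This proves C1.

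Fix $Q\in\mathcal P_a$ and $x_Q\in Q$. The cell has at most $C^j$ descendants at scale $2^{-j}a$. Dudley's bound therefore gives $\|\sup_Q|f-f(x_Q)|\|_{L^2}\le Cm(a)$. The same bound holds for any centered GP with smaller increment variances.

**C2 in case (a).** Query $x_Q$ exactly $\lceil a^{-2\nu}\rceil$ times. Then $s_{\pi_Q}(x_Q)\le\sigma a^\nu$, and conditioning does not increase increment variances. The preceding bound gives C2.

**C2 in case (b).** Here $H$ is the Sobolev space $H^{\nu+D/2}(\mathbb R^D)$, with an equivalent norm. Fix a tensor grid inside the unit cube that determines polynomials of degree $\lceil\nu+D/2\rceil$. The Sobolev embedding and the Bramble–Hilbert lemma (Dupont and Scott, 1980) give, on the unit cube,

$$\|g\|_{C^{\alpha/2}}^2\le C\Big(|g|^2_{H^{\nu+D/2}}+\sum_{\text{nodes }z}g(z)^2\Big),$$

where $|\cdot|$ is the top-order seminorm.

Let $\pi_Q$ query each node of the rescaled grid $\lceil a^{-2\nu}\rceil$ times. By scaling, $\|g\|_{\pi_Q}\le1$ implies

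$$|g(x)|\le Ca^\nu,\qquad|g(x)-g(y)|\le Ca^\nu(|x-y|/a)^{\alpha/2}\qquad(x,y\in Q).$$

These bounds therefore hold for the standard deviations of $Z_{\pi_Q}$ and its increments. Dudley's bound gives C2.

**C3.** We may assume that $a$ is small. Write $f(y)=\gamma(y)f(x_Q)+Y(y)$, where $\gamma(y)=k(y,x_Q)/k(x_Q,x_Q)$ and $Y$ is independent of $f(x_Q)$. On $Q$ we have $|\gamma-1|\le Cm(a)\le\frac12$, and $\mathbb E\sup_Q|Y|\le Cm(a)$.

If $\inf_Q\Delta\le v$, then

$$|f(x_Q)-\tau|\le C\big(v+m(a)+\sup_Q|Y|\big).$$

Condition on $Y$ and use that $f(x_Q)$ has a bounded density. The probability is at most $C(v+m(a))$, which gives C3. ∎

### A.2 Proof of Theorem 1

On $\mathcal E\cap\{U=\emptyset\}$, both $\epsilon^*$ and the loss of Algorithm 1 vanish. We therefore assume $U\neq\emptyset$.

Probing all scale-$b'$ descendants of $N/\beta$ cells of $\mathcal P_b$ costs at most

$$(N/\beta)K^Ch^{-2\nu}=K^Cn/\beta\le\delta n.\tag{7}$$

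**Lemma 2.** *Continue Stage 1 by any adaptive experiment of bounded length. Call $Q\in\mathcal A$ exceptional if $\sup_Q|f-\mu|>r/K$ for $\mu=\mu_1$ or for some later posterior mean $\mu$. The probability that Stage 1 completes and more than $N/\beta$ cells are exceptional is $O(K^6/\beta)=o(\delta)$, uniformly in the continuation.*

*Proof.* Condition on Stage 1 and let $Y=\sup_Q|f-\mu_1|$, so that $\mathbb EY^2\le C_0^2b^{2\nu}$. The posterior mean $\mu$ for a later history $\mathcal F$ satisfies

$$\sup_Q|f-\mu|\le Y+\mathbb E[Y\mid\mathcal F].$$

By Doob's $L^2$ inequality and Chebyshev's inequality, $Q$ is exceptional with probability at most $9C_0^2b^{2\nu}K^2/r^2=9C_0^2K^4/\beta^2$. There are at most $K^2N$ cells, so Markov's inequality finishes the proof. ∎

**Lemma 3 (repair).** *Suppose $\mathcal E$ holds. Let $|\xi|\le(1+\delta)n$, and let $B$ be a union of at most $N/\beta$ cells of $\mathcal P_b$. There is a design $\xi'$ on $G$, of mass $n$, with*

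$$\beta s_{\xi'}\le\Delta\ \text{ outside }U,\qquad\beta s_{\xi'}\le\beta s_{\xi_1+\xi}+o(r)\ \text{ on }U,\qquad\beta s_{\xi'}=o(r)\ \text{ on }B.$$

*In particular, if $\epsilon\ge0$ and $\beta s_{\xi_1+\xi}\le\Delta+\epsilon$ on $U\setminus B$, then $\epsilon^*\le\epsilon+o(r)$.*

*Proof.* Let $\xi''$ be the sum of $\xi_1$, $\xi$, and the probes of all scale-$b'$ cells in $B$. By (7), $|\xi''|\le(1+3\delta)n$. Move its mass to nearest points of $G$, divide by $1+3\delta$, and add arbitrary mass on $G$ to reach $n$. Call the result $\xi'$.

The move changes $\int g^2\,d\xi''$ by at most $C\|g\|_H^2/n$. Hence $s_{\xi'}\le(1+2\delta)s_{\xi''}$. The three bounds now follow from Lemma 1(a), $\delta Kr=o(r)$, and $\beta b'^\nu=o(r)$. ∎

**Proof of (4).** By Lemma 1(b), we may work on $\mathcal E$.

Except with probability $O(n^{-2})$, we have $\sup_U|f-\mu_2|\le V(b)$, and the final mean is within $V(b')$ of $f$ on every cell probed in Stage 3. The failure event contributes $O(1/n)$ to the expected loss. Outside it, $\mathcal L\le V(b)=O(Kr)$. We may therefore discard further events of probability $O(\delta)$, at a cost of $O(K\delta r)=o(r)$. In particular, we assume that at most $N/\beta$ cells are exceptional.

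*The value of (2).* Choose $\xi$ with $|\xi|\le n$ and $\beta s_\xi\le\Delta+\epsilon^*+r/K$ everywhere. Apply Lemma 3 with $B$ the union of the exceptional cells. On $U\setminus B$ we have $\Delta\le|\mu_1-\tau|+r/K$. Comparing $\hat\xi$ with the repaired design gives

$$\beta s_{\xi_1+\hat\xi}\le|\mu_1-\tau|+\epsilon^*+o(r)\quad\text{on }U.\tag{8}$$

*Sampling from the design.* Condition on Stage 1. Write the posterior covariance on $G$ as $(v_x^{\mathsf T}v_y)_{x,y\in G}$, with $v_x\in\mathbb R^{|G|}$. All of $\mathcal P_{b_0}$ was probed, so $|v_x|^2\le Ch^\nu$. For a design $\xi$ on $G$ and $x\in G$,

$$s_{\xi_1+\xi}(x)^2=v_x^{\mathsf T}A(\xi)^{-1}v_x,\qquad A(\xi)=I+\sigma^{-2}\sum_y\xi(\{y\})v_yv_y^{\mathsf T}.$$

The matrix $A(\xi_2-\xi_1)$ is a sum of $n_2$ independent terms $I/n_2+\sigma^{-2}v_yv_y^{\mathsf T}$. Its mean $\bar A$ dominates both $I$ and $(n_2/n)A(\hat\xi)$. After conjugation by $\bar A^{-1/2}$, each term has norm at most $Ch^\nu$.

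By matrix Chernoff, $A(\xi_2-\xi_1)\succeq(1-\delta)\bar A$, except with probability $n^Ce^{-c\delta^2h^{-\nu}}=o(\delta)$. Thus $s_{\xi_2}\le(1+C\delta)s_{\xi_1+\hat\xi}$ on $G$. The Lipschitz property and Lemma 1(a) give

$$\beta s_{\xi_2}\le\beta s_{\xi_1+\hat\xi}+o(r)\quad\text{on }U.\tag{9}$$

*The confidence band.* Given the first two stages, the process

$$Y=\frac{f-\mu_2}{\max(s_{\xi_2},\,h^\nu/K)}$$

is centered Gaussian with variance at most one. For $Q\in\mathcal A$, C2 gives $\mathbb E\sup_Q|Y|\le C_0K^2$. Hence $\sup_U|Y|\le\beta+1+C_0K^2$, except with probability

$$K^2Ne^{-(\beta+1)^2/2}\le K^2\beta e^{-\beta}=o(\delta).$$

Since $s_{\xi_2}\le C_0Kh^\nu$ on $U$ and $K^3h^\nu=o(r)$,

$$|f-\mu_2|\le\beta s_{\xi_2}+o(r)\quad\text{on }U.\tag{10}$$

*The labels.* Every unstable cell is exceptional. So Stage 3 is affordable by (7), and the loss on unstable cells is at most $V(b')=o(r)$. At any other misclassified $x\in U$,

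$$\Delta(x)=|f(x)-\mu_2(x)|-|\mu_2(x)-\tau|\le|f(x)-\mu_2(x)|-|\mu_1(x)-\tau|+2r/K.$$

By (8)–(10), this is at most $\epsilon^*+o(r)$. ∎

**Proof of (5).** Fix a strategy. For the analysis, run the following experiment on a single sample $f$, with independent noise throughout.

First run Stage 1. Then run the strategy without showing it those data, and freeze its output $\hat S$. The joint law of $(f,\hat S)$ is unchanged.

If Stage 1 completed, perform $m_1=\lfloor N/\beta\rfloor$ audit steps. At step $j$, let $\mu^j$ and $s^j$ be the posterior mean and standard deviation given everything so far. Choose a measurable maximizer $x_j$ of $\beta s^j-|\mu^j-\tau|$ on the closure of $U$, and call the maximum $e_j$. Query $x_j$ exactly $m_2=\lceil K^2h^{-2\nu}\rceil$ times, and let $\bar y_j$ be the average response. The audit costs at most $2K^2n/\beta\le\delta n$ queries.

*Every score is large.* With probability $1-o(1)$, the event $\mathcal E$ holds and at most $N/\beta$ cells are exceptional. On the other active cells, $\beta s^j\le\Delta+e_j^++r/K$. Apply Lemma 3 to the strategy's queries together with the audit queries before step $j$. This gives

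$$\epsilon^*\le e_j^++o(r)\qquad\text{for all }j\le m_1.\tag{11}$$

*Some step exposes an error.* Let $\varsigma_j=1$ if $x_j\in\hat S$, and $\varsigma_j=-1$ otherwise. Given the past,

$$W_j=\frac{\varsigma_j\,(\mu^j(x_j)-\bar y_j)}{\sqrt{s^j(x_j)^2+\sigma^2/m_2}}$$

is standard normal. The $W_j$ are therefore independent. Since $m_1\ge e^{\beta^2/2}/(2\beta)$,

$$m_1\,\mathbb P(W_1\ge\beta-1)\ge ce^\beta/\beta^2\to\infty.$$

So, with probability $1-o(1)$, some $j$ has $W_j\ge\beta-1$. Also with probability $1-o(1)$,

$$\max_j|\bar y_j-f(x_j)|\le2\sigma\sqrt{\log n/m_2}=O(r/K).$$

For an index with $W_j\ge\beta-1$, the bound $s^j(x_j)\le C_0Kr/\beta$ now gives

$$\varsigma_j(\tau-f(x_j))\ge(\beta-1)s^j(x_j)-|\mu^j(x_j)-\tau|-o(r)\ge e_j-o(r).$$

If the left side is positive, then $x_j$ is misclassified by that amount. Hence $\mathcal L\ge e_j^+-o(r)$.

By (11), $\mathcal L\ge\epsilon^*-o(r)$ with probability $1-o(1)$, uniformly over strategies. By Lemma 1(c) and Cauchy–Schwarz, the remaining event contributes $o(r)$ to $\mathbb E(\epsilon^*-\mathcal L)^+$. ∎

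### A.3 Proofs of Theorems 2 and 3

Set $P=0$ when $\nu<1$. In that case only the slope $p=0$ is considered below. We will prove

$$\frac{\epsilon^*}r\to\Lambda:=\big(\sigma^2\ell\,\mathbb EM(P)\big)^{\nu/(\nu+D)}\quad\text{in probability}.\tag{12}$$

Lemma 1(c) upgrades this to convergence in $L^1$. Theorem 1 then shows that $\Lambda$ is the optimal constant.

To recover the formula in Theorem 2, apply Cauchy–Schwarz in the Fourier domain and use the density of $C_c^\infty$ in $H$. For $z>0$ this gives

$$\sup_\phi\frac{\phi(0)^2}{J(\phi)+z\int\phi^2}=(2\pi)^{-D}\int\frac{d\omega}{z+1/\rho_0}=\kappa z^{-2\nu/(2\nu+D)}.$$

So $\psi$ is admissible for $p=0$ exactly when $\psi(u)\ge(\sqrt\kappa/(1+|u|))^{2+D/\nu}$. Integrating, $M(0)=\frac{2\nu}{\nu+D}\kappa^{1+D/(2\nu)}$.

We need one scaling property. Suppose $\psi$ satisfies (6) with $1+\eta+|u|$ in place of $1+|u|$. Dilating $\phi$ by $(1+\eta)^{1/\nu}$ shows that $(1+\eta)^{2+D/\nu}\psi((1+\eta)\,\cdot)$ is admissible, because either $\nu=1$ or $p=0$. Thus

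$$M(p)\le(1+\eta)^{1+D/\nu}\int\psi.\tag{13}$$

#### Rescaling

Fix $\lambda>0$ and put

$$t=\lambda^{1/\nu}h,\qquad\varepsilon=\lambda r=\beta t^\nu,\qquad u(x)=\frac{f(x)-\tau}\varepsilon.$$

Then

$$\varepsilon\,t^{-2\nu-D}=n\lambda^{-1-D/\nu}.\tag{14}$$

If $\nu<1$, let $p(x)=0$. If $\nu=1$, let $p(x)=\nabla f_t(x)/\beta$, where $f_t$ is the part of the spectral representation of $f$ with $|\omega|\le1/t$.

For $g=\phi((\cdot-x)/t)$, define

$$J_t(\phi):=t^{2\nu}\|g\|_H^2=(2\pi)^{-D}\int\frac{|\hat\phi(\omega)|^2}{\rho_0(\omega)}\cdot\frac{\rho_0(\omega/t)}{\rho(\omega/t)}\,d\omega.$$

Since $\rho/\rho_0$ is bounded, $J\le CJ_t$. By dominated convergence, $J_t(\phi)\to J(\phi)$ for each $\phi\in H$.

**Lemma 4 (occupation).** *The local time $\ell$ exists. If $\Psi$ is Borel and $\int|\Psi(u,p)|\,du\le C(1+|p|)^2$, then*

$$I_\varepsilon(\Psi):=\frac1\varepsilon\int_{\mathcal X}\Psi(u(x),p(x))\,dx\ \to\ \ell\;\mathbb E\int\Psi(u,P)\,du\quad\text{in }L^1.$$

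*Proof.* The lower bound on $\rho$ gives $d_k(x,y)\ge c|x-y|^\nu$ and $\operatorname{Var}(f(x)+f(y))\ge c$ on $\mathcal X$. So the joint density $\varphi_{x,y}$ of $(f(x),f(y))$ is at most $C|x-y|^{-\nu}$. This is integrable on $\mathcal X^2$ because $\nu<D$.

For integrable functions $\psi,\psi'$ of $u$ alone, dominated convergence gives

$$\mathbb E[I_\varepsilon(\psi)I_{\varepsilon'}(\psi')]\to\int\psi\int\psi'\iint\varphi_{x,y}(\tau,\tau)\,dx\,dy\qquad(\varepsilon,\varepsilon'\to0).$$

Expanding squares shows that $I_\varepsilon(\psi)$ is Cauchy in $L^2$, with limit $\ell\int\psi$ for a single variable $\ell$. This settles the case $\nu<1$.

Let $\nu=1$. Then $\beta^2\sim2(D-1)\log(1/t)$, and

$$\operatorname{Cov}(p(x),p(y))=\beta^{-2}(2\pi)^{-D}\int_{|\omega|\le1/t}\omega\omega^{\mathsf T}e^{i\omega\cdot(x-y)}\rho(\omega)\,d\omega.$$

In polar coordinates, this tends to $\Sigma$ if $x=y$. It tends to zero if $x\ne y$, by the Riemann–Lebesgue lemma on the sphere, since $D\ge2$. Also, $\operatorname{Cov}(p(x),f(y))=O(1/\beta)$ because $\int|\omega|\rho<\infty$. This covariance vanishes at $y=x$ because $\rho$ is even.

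Hence, for $x\neq y$ and given fixed values of $u(x)$ and $u(y)$, the pair $(p(x),p(y))$ converges in law to two independent copies of $P$. For $\Psi\in C_c$, put $\bar\Psi(u)=\mathbb E\Psi(u,P)$. The same dominated convergence argument gives $\mathbb EI_\varepsilon(\Psi-\bar\Psi)^2\to0$, which proves the claim for such $\Psi$.

Finally, independence of $p(x)$ and $f(x)$ gives $\mathbb E|I_\varepsilon(\Psi)|\le C\iint|\Psi|e^{-c|p|^2}\,du\,dp$. The general case follows by approximation in this norm. ∎

Call $x$ *$(R,\vartheta)$-flat* if the ball of radius $2Rt$ around $x$ lies in $\mathcal X$ and

$$|u(x+ty)-u(x)-p(x)\cdot y|+|p(x+ty)-p(x)|\le\vartheta\qquad(|y|\le2R).\tag{15}$$

**Lemma 5 (flatness).** *Fix $R,\vartheta>0$. With probability tending to one, the non-flat points with $\Delta\le V(b)$ lie in at most $N/\beta$ cells of $\mathcal P_b$.*

*Proof.* By Dudley and Borell–TIS, with probability tending to one, $f$ oscillates by at most $b^\nu\log^2n$ on every cell. On that event, a cell meeting $\{\Delta\le V(b)\}$ satisfies

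$$\Delta(x_Q)\le2b^\nu\log^2n\tag{16}$$

at its center $x_Q$. The event (16) has probability $O(b^\nu\log^2n)$. So the expected number of cells that satisfy (16) and come within $2Rt$ of the boundary is $O(b^{1-d}\log^2n)=o(N/\beta)$.

Let $Y(x,y)$ be $\beta$ times the vector of the two differences in (15). In the frequency variable $\omega'=t\omega$, it is obtained by filtering a spectral density at most $C|\omega'|^{-2\nu-D}$. The multiplier is $O(\min(1,|\omega'|))$ if $\nu<1$, and $O(\min(1,|\omega'|^2))$ if $\nu=1$.

Under a displacement of size $z\le1$ in $(x/t,y)$, the multiplier changes by at most $Cz$ times these bounds for $|\omega'|\le1$. For $|\omega'|>1$, it changes by at most $C(z|\omega'|)^{\nu/2}$. So $Y$ has bounded variance, and its canonical metric is $\nu/2$-Hölder in $(x/t,y)$, uniformly in $n$.

Conditioning on a value of $f(x_Q)$ that satisfies (16) adds a bounded mean to $Y$ and does not increase variances. Cover the index set for $x\in Q$ by $K^C$ unit boxes. By Dudley and Borell–TIS, (15) fails somewhere in $Q$ with conditional probability at most $K^Ce^{-c\beta^2}\le n^{-c'}$. The expected number of such cells is $O(b^{-d}n^{-c'}\log^2n)=o(N/\beta)$. Markov's inequality completes the proof. ∎

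The next lemma, in the spirit of the IMS localization formula, lets us use (6) inside a bounded window. Fix a smooth even function $w$, supported in the unit ball, with $0\le w\le w(0)=1$ and $\hat w\ge0$. A normalized self-convolution of an even nonnegative bump has these properties.

**Lemma 6 (localization).** *There is a constant $C_1$, and for each $\eta>0$ there are $C_\eta,t_\eta>0$, such that for all $\phi\in H$ and all $R>0$ with $Rt\le t_\eta$,*

$$J(w(\cdot/R)\phi)\le(1+\eta)J_t(\phi)+C_\eta R^{-2\nu-D}\int_{|y|\le2R}\phi^2,\tag{17}$$

$$\phi(0)^2\le C_1R^{2\nu}J_t(\phi)+C_1R^{-D}\int_{|y|\le2R}\phi^2.\tag{18}$$

*Proof.* By scaling, take $R=1$. Continuity and homogeneity give, for each $\eta'>0$,

$$\frac1{\rho_0(\omega+\omega')}\le\frac{1+\eta'}{\rho_0(\omega)}+C_{\eta'}|\omega'|^{2\nu+D}.$$

The transform $\widehat{w\phi}$ is an average of translates of $\hat\phi$ against the probability density $(2\pi)^{-D}\hat w$. Jensen's inequality therefore gives

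$$J(w\phi)\le(1+\eta')J(\phi)+C_{\eta'}\|\phi\|_2^2.\tag{19}$$

Take an integer $m\ge\nu+D/2$ and $0<a\le1/m$. Define $\varphi$ by $1-\hat\varphi(\omega)=(1-\hat w(a\omega)/\hat w(0))^m$. Then $\varphi$ is smooth and supported in the unit ball, and $0\le1-\hat\varphi\le\min(1,C|a\omega|^{2m})$.

Split $\phi=\phi_1+\phi_2$ with $\phi_1=\varphi*\phi$. Every derivative of $\phi_1$ on the unit ball is controlled by the $L^2$ norm of $\phi$ on the ball of radius two. Hence

$$J(w\phi_1)+\phi_1(0)^2\le C_a\int_{|y|\le2}\phi^2.$$

In the Fourier domain,

$$\|\phi_2\|_2^2\le Ca^{2\nu+D}J_t(\phi),\qquad\phi_2(0)^2\le C_aJ_t(\phi),\qquad J(\phi_2)\le(1+o(1))J_t(\phi).$$

The last bound holds uniformly in $\phi$ as $t\to0$. Indeed, $\rho/\rho_0$ is bounded and tends to one at infinity, while $1-\hat\varphi$ is at most one and vanishes at the origin.

Taking $a=1/m$ gives (18). For (17), apply (19) to $\phi_2$, choose $\eta'$ and then $a$ small, and use the triangle inequality for $J^{1/2}$. ∎

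#### Upper bound in (12)

Write $q(u)=(1+|u|)^{-2}$ and fix $\eta>0$.

*Step 1: a crude profile for every slope.* Choose $R_0\le\frac12$ with $C_1R_0^{2\nu}\le1$, and put

$$\Psi_0(u,p)=16C_1R_0^{-D}(1+|p|)^2q(u).$$

Suppose $|y|\le1$, $|u'-u-p\cdot y|\le1$ and $|p'-p|\le1$. Then $\Psi_0(u',p')\ge C_1R_0^{-D}q(u)$. So (18) gives

$$\phi(0)^2\le(1+|u|)^2\Big(J_t(\phi)+\int_{|y|\le1}\phi(y)^2\,\Psi_0(u'(y),p'(y))\,dy\Big)\tag{20}$$

for any measurable $u'(\cdot),p'(\cdot)$ obeying these bounds. Letting $t\to0$ shows that $M(p)\le C(1+|p|)^2$.

In the other direction, take $\phi$ with $\phi(0)=1$ and $J(\phi)\le\frac18$, and integrate (6) over $|u|\le1$ after dividing by $(1+|u|)^2$. This gives $M(p)\ge1/(4\|\phi\|_2^2)$ for every $p$.

*Step 2: admissible profiles tolerate perturbations.* Let $\psi$ be admissible for $p_0$, and put $\psi^+=\psi+\eta q$. We claim that there are $R$ and $\vartheta\in(0,1]$ such that, for small $t$,

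$$\phi(0)^2\le(1+\eta+|u|)^2\Big(J_t(\phi)+\int_{|y|\le2R}\phi(y)^2\,\psi^+(v(y))\,dy\Big).\tag{21}$$

This is to hold for all $\phi\in H$, all $u\in\mathbb R$, and all measurable $v$ with $|v(y)-u-p_0\cdot y|\le\vartheta$ on $|y|\le2R$.

Choose $R_1$ with $C_1R_1^{-D}\le\eta/4$. There is $u_0$ such that, for $|u|\ge u_0$, we have $C_1R_1^{2\nu}\le(1+|u|)^2$ and $q(v(y))\ge q(u)/4$ on $|y|\le2R_1$. For these $u$, (18) gives (21) for any $R\ge R_1$.

For $|u|\le u_0$, choose $\eta'$ so that $\sqrt{1+\eta'}\,(1+|u|)\le1+\eta+|u|$. Inequality (6) extends by mollification to compactly supported members of $H$. Apply it to $w(\cdot/R)\phi$ and use (17) with $\eta'$. It remains to arrange

$$\psi(u+p_0\cdot y)+C_{\eta'}R^{-2\nu-D}\le\psi^+(v(y))\qquad(|y|\le2R).$$

Here $q(v(y))\ge q_R:=(2+u_0+2R|p_0|)^{-2}$. Since $\nu=1$ or $p_0=0$, we can take $R\ge R_1$ so large that $C_{\eta'}R^{-2\nu-D}\le\eta q_R/2$. By uniform continuity on bounded intervals, a small $\vartheta$ makes the two values of $\psi$ differ by at most $\eta q_R/2$. This proves (21).

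Taking $v(y)=u+p\cdot y$ with $p$ near $p_0$, letting $t\to0$, and using (13) shows that $M$ is upper semicontinuous. In particular, $M$ is Borel, and Step 1 gives $0<\mathbb EM(P)<\infty$.

*Step 3: finitely many profiles suffice.* To each slope attach an admissible profile whose integral is within $\eta$ of $M$ at that slope. Attach also the parameters $R,\vartheta$ from Step 2, and the open ball of radius $\vartheta/(4R)$ around the slope.

Apply Lusin's theorem to $M$, take a finite subcover of the resulting compact set by sufficiently small neighborhoods, and use inner regularity. This gives finitely many slopes $p_j$, with profiles $\psi_j$, parameters $R_j,\vartheta_j$ and balls $O_j$, and disjoint compact sets $A_j\subset O_j$, such that

$$\int\psi_j\le M+2\eta\ \text{ on }A_j,\qquad\mathbb E\Big[\mathbf 1\{P\notin\textstyle\bigcup_jA_j\}\displaystyle\int\Psi_0(u,P)\,du\Big]\le\eta.$$

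For $\nu<1$, simply take $A_1=\{0\}$. Define

$$\Psi(u,p)=\sum_j\psi_j^+(u)\,\mathbf 1\{\operatorname{dist}(p,A_j)\le2\vartheta\}+\Psi_0(u,p)\,\mathbf 1\{p\notin\textstyle\bigcup_jA_j\}.$$

Choose $\vartheta\le\min_j\vartheta_j/2$ so small that the closed $\vartheta$-neighborhood of each $A_j$ lies in $O_j$, and

$$\mathbb E\int\Psi(u,P)\,du\le\mathbb EM(P)+6\eta.$$

This is possible because $\int q=2$ and the neighborhoods decrease to $A_j$. Let $R=\max(1,\max_jR_j)$.

*Step 4: the design.* Let $\xi$ have density $\sigma^2t^{-2\nu-D}\Psi(u(x),p(x))$ on $\mathcal X$. Let $\Lambda_\eta$ be $\Lambda$ with $\mathbb EM(P)+6\eta$ in place of $\mathbb EM(P)$. By (14) and Lemma 4,

$$\mathbb P(\Lambda_\eta<\lambda,\ |\xi|>n)\to0.$$

Let $x$ be $(R,\vartheta)$-flat. If $p(x)$ is within $\vartheta$ of some $A_j$, the term $\psi_j^+$ is present throughout the window around $x$, and (21) applies. Otherwise the term $\Psi_0$ is present throughout the window, and (20) applies. In either case, every $g\in H$ satisfies

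$$g(x)^2\le(1+\eta+|u(x)|)^2\,t^{2\nu}\|g\|_\xi^2.$$

Equivalently, $\beta s_\xi(x)\le(1+\eta)\varepsilon+\Delta(x)$.

On $\mathcal E$, the points of $U$ with $\Delta>V(b)$ already satisfy $\beta s_{\xi_1}\le\Delta$. The remaining non-flat points are handled by Lemmas 5 and 3. Therefore

$$\mathbb P\big(\Lambda_\eta<\lambda,\ \epsilon^*>(1+2\eta)\lambda r\big)\to0.\tag{22}$$

#### Lower bound in (12)

We show that

$$\mathbb P(\Lambda>\lambda,\ \epsilon^*<\lambda r)\to0.\tag{23}$$

Every subsequence has a further subsequence along which two statements hold almost surely. First, the convergence in Lemma 4 holds for all $\Psi\in C_c$, by separability. Second, for each rational pair $(R,\vartheta)$, the conclusion of Lemma 5 holds eventually.

Fix such an outcome with $\ell>0$, and suppose that $\epsilon^*<\lambda r$ infinitely often. It suffices to prove $\Lambda\le\lambda$.

For these $n$, choose $\xi$ with $|\xi|\le n$ and $\beta s_\xi\le\varepsilon+\Delta$. For $\phi\in C_c^\infty$, testing with $g=\phi((\cdot-x)/t)$ gives

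$$q(u(x))\phi(0)^2-J_t(\phi)\le\sigma^{-2}t^{2\nu}\int\phi\Big(\frac{z-x}t\Big)^2\xi(dz).\tag{24}$$

Let $\zeta_n$ be the image of $\sigma^{-2}\varepsilon^{-1}t^{2\nu+D}\xi$ under $z\mapsto(u(z),p(z))$. By (14), its mass is at most $\lambda^{1+D/\nu}/\sigma^2$. Pass to a vague limit $\zeta$, which obeys the same bound.

Let $F\ge0$ be in $C_c(\mathbb R\times\mathbb R^D)$, and let $\phi$ be supported in $|y|\le2R$. Multiply (24) by $F(u(x),p(x))/\varepsilon$ and integrate over the $(R,\vartheta)$-flat points.

On the left, the omitted points contribute $O(Nb^D/(\beta\varepsilon))=O(K^{D/\nu}/\beta)=o(1)$. On the right, substitute $x=z-ty$. By flatness, $(u(x),p(x))$ is within $(2+2R)\vartheta$ of $(u(z)-p(z)\cdot y,\ p(z))$. Let $n\to\infty$ and then $\vartheta\to0$, using the uniform continuity of $F$. We obtain

$$\ell\;\mathbb E\int F(u,P)\big(q(u)\phi(0)^2-J(\phi)\big)\,du\le\iint\phi(y)^2F(u-p\cdot y,\,p)\,dy\;\zeta(du,dp).\tag{25}$$

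Let $\gamma$ be the law of $P$. Write $\zeta=\zeta_p(du)\,\gamma(dp)+\zeta^\perp$, where the $p$-marginal of $\zeta^\perp$ is singular with respect to $\gamma$.

Let $m_\eta$ be a continuous probability density supported in $[-\eta,\eta]$. Take $F(u,p)=m_\eta(u_0-u)F_1(p)$ with $0\le F_1\in C_c$ arbitrary. Then (25) is an inequality between measures in $p$. Comparing their absolutely continuous parts gives, for $\gamma$-almost every $p$,

$$\frac{\phi(0)^2}{(1+\eta+|u_0|)^2}-J(\phi)\le\frac1\ell\int\phi(y)^2\,(m_\eta*\zeta_p)(u_0+p\cdot y)\,dy.$$

Outside one null set, this holds for a countable dense family of pairs $(u_0,\phi)$, and hence for all pairs by continuity. Applying (13) to $\psi=m_\eta*\zeta_p/\ell$ gives

$$\ell M(p)\le(1+\eta)^{1+D/\nu}|\zeta_p|.$$

Integrate against $\gamma$ and let $\eta\to0$. The result is $\sigma^2\ell\,\mathbb EM(P)\le\lambda^{1+D/\nu}$, that is, $\Lambda\le\lambda$. This proves (23).

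Finally, apply (22) and (23) with $\eta$ small and with $\lambda$ in a fine finite grid covering all but a small part of the law of $\Lambda$. This gives (12), and with it Theorems 2 and 3. ∎
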